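\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\BPP}{\ensuremath{\mathsf{BPP}}}
\newcommand{\Sig}{\ensuremath{\Sigma_2^p}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\up}{\mathbin{\uparrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Strong Manipulation of Random Elections\\ Is Hard under Worst-Case Hiding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Strong Manipulation (SM) problem of Dey, Misra, and Narahari, a coalition sees a partial order for each other voter and must make its candidate win in every extension. We show that SM stays hard when the true votes are independent and uniformly random. The number of candidates is unbounded, and the scheme that hides comparisons is chosen in the worst case, before the votes are drawn.

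The Schulze rule is manipulable in polynomial time with complete votes. We prove that, in random elections, the smallest strongly manipulating coalition is \Sig-hard to approximate within a factor $1.01$. This holds even when the comparisons that a voter discloses are selected independently of her vote. It also follows that SM is \Sig-complete for this rule.

We then let each of the $n$ voters hide comparisons among a constant number of top positions, depending on who occupies them, with $n$ a large polynomial in the number of candidates. Up to lower-order additive terms, and assuming $\NP\not\subseteq\BPP$, the optimal approximation ratio is $1$ for scoring rules, $8/5$ for maximin, and $2$ for Schulze. For Copeland it is \coNP-hard, and for single transferable vote \Sig-hard, to tell whether $n^{1/2+\delta}$ manipulators suffice or $n^{1-\delta}$ do not.
\end{abstract}

\section{Introduction}

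Groups of people and of software agents often reach decisions by ranking the candidates and applying a voting rule. By the Gibbard--Satterthwaite theorem, every reasonable rule on three or more candidates sometimes rewards an insincere vote. Bartholdi, Tovey, and Trick~\cite{BTT} suggested that this might be tolerable if the profitable vote were hard to compute. This paper asks whether such hardness can hold for most elections, once the manipulators' information is incomplete.

\subsection{Background}

With complete information, the computational barrier has two weaknesses. First, some prominent rules lack it. The widely used Schulze rule~\cite{Schulze} can be manipulated in polynomial time by any number of voters~\cite{PX,GKNW}. Second, the known hardness proofs use carefully constructed electorates. When votes are random, both theory and experiment indicate that manipulation is usually easy~\cite{PR,XC08,Walsh}.

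Dey, Misra, and Narahari~\cite{DMN15} addressed the first weakness by showing the manipulators only a partial order for each vote. Their \textsc{Strong Manipulation} (SM) problem asks for votes that make a given candidate win however the partial orders are completed. They noted that SM lies in \Sig, and they closed by asking about average-case complexity under incomplete information.

\subsection{Motivation}

That question concerns the second weakness. An election designer may have some control over what is disclosed about the votes, but has none over the voters' preferences. A hardness result that needs special preferences therefore offers little protection. We would like the hardness to come from the disclosure policy alone.

We accordingly draw the $n$ true votes independently and uniformly from all rankings of the $m$ candidates, and consider two ways of hiding information. Under a \emph{poll}, a voter ranks certain groups of candidates, fixed in advance, and discloses nothing else. Under a \emph{mask}, a voter discloses everything except possibly some comparisons among her first few candidates; what she withholds may depend on who those candidates are. We write $\OPT$ for the size of the smallest strongly manipulating coalition.

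If nothing is hidden, these elections offer almost no resistance. Under maximin, Schulze, Copeland, and single transferable vote (STV), $O(m\sqrt n)$ manipulators succeed with high probability simply by ranking their candidate first. Whatever is hidden, $n+1$ manipulators succeed in the same way.

\subsection{Related Work and Contributions}

The closest work is~\cite{DMN15} and its journal version~\cite{DMN18}. The latter proves that SM is \coNP-hard for Copeland with one manipulator, and observes that SM inherits \NP-hardness from the complete information problem for rules such as Borda and maximin. These are worst-case results for the exact problem, and they do not reach \Sig. Necessary winners~\cite{KL,XC11} and dominating manipulations~\cite{CWX} are related worst-case problems on partial votes. Hardness at the second level of the polynomial hierarchy is known for other attacks, such as control in the presence of manipulators~\cite{FHH}.

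Xia and Zheng~\cite{XZ} prove semi-random hardness of winner determination, including for votes with an inverse polynomial bias. Our masks use their idea of amplifying a small signal with polynomially many voters. Here the signal lies in what is hidden, and the votes themselves are unbiased.

Our main result concerns polls. Suppose that at most $h$ voters answer one of three polls and the others are completely known, where $h$ is at least a constant times $\sqrt{n\ln m}$. For the Schulze rule it is then \Sig-hard to tell $\OPT\le0.79h$ from $\OPT>0.798h$ (Theorem~\ref{thm:poll}). Unless the polynomial hierarchy collapses, every efficient manipulator, even one with a SAT oracle, fails to find a near-optimal manipulation in $99\%$ of the elections for some choice of polls. The order of the gap is optimal, since additive error $2h+1$ is achievable. As a corollary, SM is \Sig-complete for Schulze. To our knowledge, no standard rule was known to attain the upper bound of~\cite{DMN15}.

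For masks, Table~\ref{tab} gives matching ratios for maximin and Schulze. For Copeland and STV, the hard gap covers nearly the whole range from $\sqrt n$ to $n$. For STV, one hidden pair per vote is enough.

\begin{table}[ht]
\centering
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
Rule & Coalition found in polynomial time & Hard to approximate\\\hline\hline
Scoring rules & $\OPT+m^2$ (Proposition~\ref{prop:scoring}) & \\\hline
Maximin & $\frac85\OPT+O(\sqrt{n\ln m})$ (Theorem~\ref{thm:alg}) & ratio $\frac85-\varepsilon$, \NP{} (Theorem~\ref{thm:maximin})\\\hline
Schulze & $2\,\OPT+O(\sqrt{n\ln m})$ (Theorem~\ref{thm:alg}) & ratio $2-\varepsilon$, \coNP{} (Theorem~\ref{thm:schulze})\\\hline
Copeland & $n+1$ & $n^{1/2+\delta}$ vs.\ $n^{1-\delta}$, \coNP{} (Theorem~\ref{thm:copeland})\\\hline
STV & $n+1$ & $n^{1/2+\delta}$ vs.\ $n^{1-\delta}$, \Sig{} (Theorem~\ref{thm:stv})\\\hline
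\end{tabular}}
\caption{Uniformly random votes under worst-case masks of constant depth. The guarantees hold with probability $1-o(1)$. In the hardness results, $n$ is a sufficiently large fixed power of $m$.}
\label{tab}
\end{table}

These results are average-case in the votes and worst-case in the hiding scheme, and the coalitions grow with the election. They concern manipulators who want a guarantee over all extensions, as SM requires. They do not apply to manipulators who trust a prior and are content to win with high probability.

\textbf{Organization.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} defines the models. Section~\ref{sec:hard} contains the reductions, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:con} some open problems.

\section{Preliminaries}\label{sec:prelim}

A \emph{vote} is a linear order on a set $\mathcal C$ of $m$ candidates, and a \emph{partial vote} is a partial order on $\mathcal C$. An \emph{extension} of a profile $\mathcal P$ of partial votes replaces each of them by a vote that contains it. In a profile of votes, $N(a,b)$ counts the voters who prefer $a$ to $b$, and the \emph{margin} is $D(a,b)=N(a,b)-N(b,a)$. We write $q(a,b)$ for the margin among the manipulators alone. As in~\cite{DMN15}, to win means to be the unique winner. We use the following rules.

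\begin{itemize}
\item \emph{Scoring rules.} Position $i$ earns $\alpha_i$ points, where $\alpha_1\ge\dots\ge\alpha_m$ are given integers, not all equal. The highest total wins.
\item \emph{Maximin.} The \emph{worst defeat} of $a$ is $\max_{d\ne a}D(d,a)$. The smallest worst defeat wins.
\item \emph{Copeland.} A candidate $a$ earns one point for each $b$ with $D(a,b)>0$, and a fixed amount in $[0,1]$ for each tie. The highest total wins.
\item \emph{Schulze.} The strength of a path $a_0,\dots,a_r$ is $\min_iD(a_{i-1},a_i)$, and $\str(a,b)$ is the greatest strength of a path from $a$ to $b$. A candidate $c$ is a co-winner if $\str(c,a)\ge\str(a,c)$ for all $a\neq c$. Using $N$ in place of $D$ gives the same rule. Note that $c$ wins if it reaches everyone by paths of strength greater than $\max_aD(a,c)$.
\item \emph{STV.} The \emph{tally} of a surviving candidate is the number of votes that rank it first among the survivors. A candidate of lowest tally is eliminated, with ties broken by a fixed order, until one candidate remains.
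\end{itemize}

It is \Sig-complete to decide sentences $\exists x\,\forall y\,\varphi(x,y)$ in which $\varphi$ is a disjunction of terms of three literals each~\cite{Stock,Wrathall}.

\section{Problem Formulation}\label{sec:problem}

\begin{definition}[Strong Manipulation~\cite{DMN15}]
Given a profile $\mathcal P$ of $n$ partial votes and a candidate $c$, a \emph{strong manipulation} is a nonempty list of additional votes with which $c$ wins in every extension of $\mathcal P$. SM asks whether one of a given size exists, the size being written in unary. The least possible size is $\OPT$.
\end{definition}

In a \emph{random election}, the $n$ true votes are independent and uniform. The profile $\mathcal P$ is obtained from them by one of the following hiding schemes.

\begin{definition}[Poll]
A \emph{poll} is a partition of $\mathcal C$ into blocks. A voter who answers it discloses her order within each block and nothing else. Polls are assigned to voters before the votes are drawn.
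\end{definition}

\begin{definition}[Mask]
A \emph{mask of depth $b$} is a list of entries $(\lambda,B)$, where $\lambda$ is a ranking of some $b$ candidates and $B$ is a partial order on them contained in $\lambda$. Each voter independently picks a uniformly random entry. If her vote begins with $\lambda$, she withholds the comparisons in $\lambda\setminus B$ and discloses all others. Otherwise she discloses her whole vote.
\end{definition}

\begin{definition}[Hardness in random elections]
Let $\Gamma$ be a complexity class. It is \emph{$\Gamma$-hard to tell $\OPT\le k$ from $\OPT>K$ in random elections} if a deterministic polynomial time map sends each instance of a $\Gamma$-hard problem to $\mathcal C$, $c$, a hiding scheme, and polynomially bounded numbers $n,k,K$, with the following property. With probability $1-o(1)$ as $m\to\infty$, yes instances give $\OPT\le k$ and no instances give $\OPT>K$.
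\end{definition}

\begin{proposition}\label{prop:meaning}
Suppose that such a gap is \NP-hard or \coNP-hard. Unless $\NP\subseteq\BPP$, no randomized polynomial time algorithm tells the two cases apart with probability $2/3$ for every scheme.

Suppose that the gap is \Sig-hard. Unless the polynomial hierarchy collapses, no randomized polynomial time algorithm with an \NP{} oracle finds a strong manipulation of size at most $K$ with probability at least $0.01$ for all sufficiently large yes instances.
\end{proposition}

\begin{proof}
Sample the election and run the algorithm; this proves the first claim. For the second, also check the output with the oracle. We accept yes instances with probability at least $0.01$ and no instances with probability $o(1)$. Hence $\Sig\subseteq\BPP^{\NP}\subseteq\Pi_2^p/\mathrm{poly}$, and the hierarchy collapses~\cite{Yap}.
\end{proof}

\section{Hardness Results}\label{sec:hard}

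\subsection{Polls}

We first encode a quantified formula as a network. A \emph{switch} is a pair of arcs, of which an extension will be able to disable only one. A \emph{link} is an undirected edge, which the manipulators will orient.

Given $\exists x\,\forall y\,\varphi$, take nodes $s$ and $t$, a node for each literal, and a node $g$ for each term. Add
\begin{itemize}
\item the switch $\{s\to z,\ s\to\bar z\}$ for each variable $z$;
\item a link between $z$ and $\bar z$ for each existential variable $z$;
\item the switches $\{\ell_1\to g,\ \ell_2\to g\}$ and $\{g\to t,\ \ell_3\to t\}$ for each term $\ell_1\wedge\ell_2\wedge\ell_3$ with node $g$;
\item the switch $\{s\to v,\ t\to v\}$ for each node $v\ne s,t$.
\end{itemize}
Different switches have different, possibly parallel, arcs. A \emph{cut} is a nonempty set $S$ of nodes with $s\notin S$. An arc \emph{crosses} $S$ if exactly one of its ends lies in $S$, and \emph{enters} $S$ if that end is its head.

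\begin{lemma}\label{lem:network}
If the sentence is true, the links can be oriented so that every cut is entered by a link or by both arcs of a switch. If it is false, then for every orientation there is a cut that no link enters and that at most one arc of each switch crosses.
\end{lemma}

\begin{proof}
Identify orientations with assignments to $x$ by letting each link point to its true literal.

Let $x$ witness the sentence, and suppose that a cut $S$ is entered neither by a link nor by both arcs of a switch. Each variable has a literal outside $S$. For an existential variable, the link then forces the true literal to be outside $S$. Choose $y$ so that its true literals are also outside $S$. Some term is true, so its node lies outside $S$, and therefore so does $t$. The last family of switches now gives $S=\emptyset$, a contradiction.

If the sentence is false, then given $x$ choose $y$ that falsifies $\varphi$. Let $S$ consist of $t$, the false literals, and the term nodes for which $\ell_1\wedge\ell_2$ is false. Every link leaves $S$. In every switch, the node common to the two arcs lies on the same side as at least one of their other ends.
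\end{proof}

\begin{theorem}\label{thm:poll}
There is a constant $A$ with the following property. Let $n=n(m)$ and $h=h(m)$ be polynomially bounded and computable in time polynomial in $m$, with $A\sqrt{n\ln m}\le h\le n$. For the Schulze rule, it is \Sig-hard to tell $\OPT\le0.79h$ from $\OPT>0.798h$ in random elections in which at most $h$ voters answer one of three polls and all other votes are fully disclosed.
\end{theorem}

\begin{proof}
Replace each node $v$ of the network by a \emph{cluster} of candidates. It contains $v_0,\dots,v_{25}$ and a separate \emph{port} for each end of an arc or link at $v$. Add $c$ to the cluster of $s$. Let $u$ be the largest multiple of $250$ with $10u\le h$. The polls are as follows, with unmentioned candidates forming singleton blocks.
\begin{itemize}
\item Poll 1, answered by $5u$ voters, has the clusters as blocks.
\item Poll 2, answered by $4u$ voters, has one block for each arc and each link, consisting of its two ports.
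\item Poll 3, answered by $u$ voters, has the same blocks for the links. For each switch whose arcs have ports $p\to r$ and $p'\to r'$, it has the blocks $\{p,r'\}$ and $\{p',r\}$.
\end{itemize}

Put $e=u/1000$. In each of the three groups, and among the remaining voters, count the voters who order a given pair in a given way, and those who order two given disjoint pairs in given ways. The expectations are one half and one quarter of the group. There are $O(m^4)$ counts, and by Hoeffding's inequality each deviates by more than $e$ with probability at most $2\exp(-2e^2/n)$. For large $A$, none does, with probability $1-o(1)$. Assume this from now on. We measure pairs by
\[F(a,b)=N(a,b)-(n-10u)/2,\]
to which the fully disclosed votes contribute between $-e$ and $e$.

In the forward direction, suppose the sentence is true, and orient the links as in Lemma~\ref{lem:network}. Every port is now a tail or a head. Let $V_i$ be the set of all candidates $v_i$. Divide $k=7.9u\le0.79h$ manipulators equally among the $25$ votes
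\[c\succ V_i\succ\dots\succ V_{25}\succ\text{tails}\succ\text{heads}\succ V_0\succ\dots\succ V_{i-1}\qquad(1\le i\le25).\]
Fix any extension. We have $F(a,c)\le10u+e$ for all $a$. Call $(a,b)$ \emph{strong} if $F(a,b)>10u+e$. There are three sources of strong pairs.
\begin{itemize}
\item Within clusters, consider the pairs $(c,s_0)$ and $(v_{i-1},v_i)$, the pairs $(v_{25},p)$ for ports $p$ of $v$, and the pairs $(r,v_0)$ for heads $r$ of $v$. Each is reversed in at most one of the $25$ votes. By Poll 1, it has $F\ge2.5u+\frac{24}{25}k-2e=10.082u$.
\item The pair (tail, head) of a link has $F\ge2u+0.5u+k-3e$, by Polls 2 and 3.
\item For a switch, at least $u/4-e$ voters of Poll 3 disclose both $p\succ r'$ and $p'\succ r$. By transitivity, each of them has $p\succ r$ or $p'\succ r'$ in the extension. Adding Poll 2, one of these two pairs has $F\ge2u+u/8+k-3e=10.022u$.
\end{itemize}
Let $S$ be the set of nodes $v$ such that $v_0$ cannot be reached from $c$ along strong pairs. Then $s\notin S$, and every cluster outside $S$ is reached entirely. No link enters $S$, and no switch enters it with both arcs. By Lemma~\ref{lem:network}, $S$ is empty, so $c$ wins.

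In the reverse direction, suppose the sentence is false, and take any $K\le7.99u$ manipulating votes. For large $A$ we have $7.99u\ge0.798h$. Orient each link so that at least half of the manipulators prefer its tail port to its head port. Take the cut given by Lemma~\ref{lem:network}, and let $W$ be the union of its clusters. Extend the votes as follows.
\begin{itemize}
\item In Poll 1, put $W$ above all other candidates.
\item In Poll 2, call a block $\{a,b\}$ \emph{inverted} for a voter if $a\notin W$, $b\in W$, and she discloses $a\succ b$. Put first the members of $W$ outside inverted blocks, then the inverted blocks, and then everyone else, respecting the disclosed orders.
\item In Poll 3, put $c$ last. For each crossing arc, put the block of its port in $W$ above the block of its other port. These two blocks belong to a single switch, which has no other crossing arc, so the requirements are compatible.
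\end{itemize}
Every $b\in W$ now has $F(b,c)\ge10u-e=9.999u$. Consider $a\notin W$ and $b\in W$. Poll 1 contributes nothing to $F(a,b)$, and there are three cases.
\begin{itemize}
\item If $a$ and $b$ are the ports of an arc, in either order, Poll 3 contributes nothing. So $F(a,b)\le2u+K+2e$.
\item If they are the ports of a link, then $b$ is its tail. So $F(a,b)\le2u+u+K/2+2e$.
\item Otherwise, a voter of Poll 2 has $a\succ b$ only if $a$ and $b$ lie in two different inverted blocks. At most $u+e$ voters do. So $F(a,b)\le u+u+K+2e$.
\end{itemize}
In each case $F(a,b)\le9.992u$. Every path from $c$ to $W$ uses such a pair, so $c$ is not even a co-winner.
\end{proof}

\begin{corollary}
SM is \Sig-complete for the Schulze rule under deterministic many-one reductions.
\end{corollary}

\begin{proof}
Membership is immediate. For hardness, it suffices to make the counts of disclosed comparisons in the last proof equal to their expectations. Take $m<2^j\le 2m$, $u=250\cdot2^j$, and $n=h=10u$. In Poll 1, half of the voters report fixed orders and half report their reverses. In Polls 2 and 3, label the blocks of size two by distinct nonzero vectors of $\mathbb F_2^j$, and spread the voters evenly over $\mathbb F_2^j$. Let the inner product of the two vectors decide how a voter orders a block.
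\end{proof}

\subsection{Masks}

An entry on fewer than $b$ candidates is understood to be padded at the bottom with further candidates, all of whose comparisons are disclosed. The \emph{swap} $a\up d$ is the entry with $\lambda=(d\succ a)$ and $B$ empty. An entry has \emph{weight} $w$ if it is listed $w$ times; the default weight is one. For a mask of depth $b$ with $G$ entries, put
\[\sigma=\frac{2n}{G\,m(m-1)\cdots(m-b+1)},\qquad\eta=\lceil10\,G\,m\sqrt n\,\rceil.\]
A \emph{plan} assigns to each entry $(\lambda,B)$ a probability distribution on the linear extensions of $B$. Entries that we do not mention keep the order $\lambda$. The \emph{gain} of $a$ on $d$ is
\[z(a,d)=\sigma\sum\big(\Pr[a\succ d]-\mathbf 1[a\succ d\text{ in }\lambda]\big),\]
where the sum is over the entries containing both candidates. For example, reversing the swap $a\up d$ adds $\sigma$ to $z(a,d)$.

\begin{lemma}\label{lem:mask}
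Fix $b$ and $0<\delta<1/4$, let $G$ be polynomially bounded in $m$, and let $n$ be a sufficiently large fixed power of $m$. Then $\eta=o(\sigma)$, and for large $m$ we have $\sigma/10\ge n^{1-\delta}$ and $4m^2\eta\le n^{1/2+\delta}$. Moreover, with probability $1-o(1)$:
\begin{enumerate}
\item each entry is applied to $\sigma/2\pm\eta$ votes;
\item for all $a\in S\subseteq\mathcal C$, the number of true votes ranking $a$ first within $S$ is $n/|S|\pm\eta$;
\item the margins of every extension of $\mathcal P$ are within $\eta$ of the gains of some plan, and the gains of every plan are within $\eta$ of the margins of some extension.
\end{enumerate}
\end{lemma}

\begin{proof}
The numerical claims hold because $n/\sigma$ and $\eta/\sqrt n$ are bounded by polynomials in $m$ that do not depend on $n$. Each count in the first two items deviates from its mean by more than $m\sqrt n$ with probability at most $2\exp(-2m^2)$. There are at most $G+m2^m$ counts, so with probability $1-o(1)$ none does. In particular, every true margin is at most $2m\sqrt n$.

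Given an extension, take the plan formed by the empirical distributions of its orders. Given a plan, divide the votes of each entry among the at most $b!$ orders in the prescribed proportions, up to rounding. In both cases margins and gains differ by at most $2m\sqrt n+2G(m\sqrt n+b!)\le\eta$.
\end{proof}

In the next four theorems, $n$ is a sufficiently large fixed power of $m$. Their proofs assume that $m$ is large and that the conclusions of Lemma~\ref{lem:mask} hold. We begin with STV. As in Bartholdi and Orlin~\cite{BO}, the choices are encoded in the order of elimination.

\begin{theorem}\label{thm:stv}
For STV and every $0<\delta<1/4$, it is \Sig-hard to tell $\OPT\le n^{1/2+\delta}$ from $\OPT>n^{1-\delta}$ in random elections. This holds for masks of depth $4$ that hide at most one pair in each vote.
\end{theorem}

\begin{proof}
Let $\exists x\,\forall y\,\varphi$ have $r$ terms. The candidates are $c,d,g,t_1,\dots,t_r$, all the literals, and a further candidate $\hat\ell$ for each existential literal $\ell$. Write $t_0=d$.

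The \emph{transfer} $[R:a\to a']$ is the entry $R\succ a\succ a'$ in which only the pair $a,a'$ is hidden. Its \emph{source} is $a$. It is \emph{active} in a round if all of $R$ has been eliminated and both $a$ and $a'$ survive. Reversing the hidden pair in a vote moves one unit of tally from $a$ to $a'$ while the transfer is active, and has no effect otherwise. The mask consists of the following transfers.
\begin{enumerate}
\item $[g:c\to d]$; $[\ell:c\to d]$ for each universal literal $\ell$; and $[\hat\ell,\hat\ell':c\to d]$ for each existential variable, with literals $\ell,\ell'$.
\item $[d:\ell\to\hat\ell]$ for each existential literal $\ell$.
\item $[d:\ell\to\bar\ell]$ for each universal literal $\ell$.
\item $[t_{i-1},\ell:t_i\to c]$ for each literal $\ell$ of the $i$th term.
\item $[t_r:c\to g]$.
\end{enumerate}

In the forward direction, let $x$ witness the sentence. List the rivals of $c$, starting with the candidates $\hat\ell$ for the true literals $\ell$, then $d$, then $g$, and then the rest. For the $i$th rival, let $3\eta i$ manipulators rank it first and $c$ second. Let $2\eta m^2$ more rank $c$ first. The total is $k\le3.5\eta m^2$. Call the tallies under the true votes and these manipulating votes the \emph{base} tallies. While $c$ survives, they strictly increase along the list, and $c$ has the largest.

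Fix any extension. No transfer is active while the list is followed up to $d$, so the eliminations do follow the list up to and including $d$. Afterwards the transfers of type 1 are never active. As long as $g$ and $t_r$ survive, $g$ receives nothing and has the lowest base tally, and $c$ is not the source of an active transfer. The candidate eliminated in such a round is therefore $g$ or the source of an active transfer. Consequently, during these rounds:
\begin{itemize}
\item an existential literal is eliminated only if it is false;
\item at most one literal of each universal variable is eliminated;
\item $t_i$ is eliminated only after $t_{i-1}$ and some literal of the $i$th term.
\end{itemize}
If $t_r$ were eliminated before $g$, setting the eliminated literals to false would give a $y$ with $\varphi(x,y)$ false. So $g$ goes first. From then on no transfer out of $c$ is active. If $S$ is the set of survivors and $|S|\ge2$, the tally of $c$ is at least $n/|S|-\eta+2\eta m^2>n/|S|+k/2$, which is above average. Hence $c$ wins.

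In the reverse direction, let the sentence be false, and suppose that $K\le\sigma/4$ votes form a strong manipulation. To \emph{use} a transfer is to reverse its hidden pair in all of its votes. We use all transfers of types 1, 2, 4, and 5. We also use one transfer of type 3 for each universal variable, to be chosen below. All other votes keep their true order.

The used transfers form an acyclic digraph. So whenever one of them is active, some source of a used active transfer receives nothing. Its tally is at most
\[n/|S|+\eta-(\sigma/2-\eta)+K<n/|S|-\eta.\]
Any candidate that is not such a source has tally at least $n/|S|-\eta$. Therefore
\begin{equation}\tag{$*$}
\text{while a used transfer is active, only sources of used transfers are eliminated.}
\end{equation}
Neither $d$ nor $g$ is a source. If a transfer out of $c$ ever became active, its target would outlast $c$ by $(*)$. Since $c$ wins, this never happens. In particular, in the round in which $d$ is eliminated, the survivors include $g$, all universal literals, and at least one candidate $\hat\ell$ for each existential variable.

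The rounds up to this one do not depend on the choices of type 3. Define $x$ by making false one literal $\ell$ of each existential variable for which $\hat\ell$ survives. Choose $y$ with $\varphi(x,y)$ false, and use the transfers of type 3 whose sources are false.

Consider the first later round in which no used transfer is active. It exists by $(*)$, because $g$ is eventually eliminated. Again by $(*)$, the survivors in this round include $g$, the chosen candidates $\hat\ell$, and the true universal literals. Since the used transfers of types 2 and 3 are inactive, all false literals are gone. Since those of type 4 are inactive and every term has a false literal, $t_1,\dots,t_r$ are gone by induction. But then the transfer of type 5 is active, a contradiction.
\end{proof}

\begin{theorem}\label{thm:copeland}
For Copeland and every $0<\delta<1/4$, it is \coNP-hard to tell $\OPT\le n^{1/2+\delta}$ from $\OPT>n^{1-\delta}$ in random elections with masks of depth $6$.
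\end{theorem}

\begin{proof}
It is \NP-hard to decide whether a graph of maximum degree three on $\nu$ vertices has an independent set of size $r$, where $1\le r\le\nu$~\cite{GJS}. The candidates are $c$, $w$, two candidates $a_v,b_v$ for each vertex $v$, and $4\nu+1$ dummies. Mark $3\nu+2-r$ of the dummies. Let $A_v$ list the candidates $a_u$ for the neighbors $u$ of $v$. The mask contains the swaps $a_v\up c$ and $w\up b_v$, the swaps $w\up d$ for marked dummies $d$, and the entries
\[U_v:\ (a_v\succ b_v)\succ(c\succ w),\qquad L_v:\ (c\succ w)\succ(A_v\succ b_v).\]
Here parentheses indicate that $B$ consists of the two chains, with no comparisons between them.

In the forward direction, suppose there is no independent set of size $r$. By McGarvey's construction~\cite{McG}, at most $m^2\eta$ manipulators can realize any tournament with all margins equal to $2\eta$. Choose one in which $c$ beats everyone, $w$ loses to everyone, and each dummy beats exactly $2\nu$ dummies and all $a_v$ and $b_v$.

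Fix an extension and a corresponding plan. Let $x_v$ be the probability of $w\succ a_v$ in $U_v$, and $y_v$ that of $b_v\succ c$ in $L_v$. The first event forces $c\succ b_v$, and the second forces $A_v\succ w$. Hence
\[z(w,a_v)\le\sigma\Big(x_v-\sum_{u\sim v}y_u\Big),\qquad z(b_v,c)\le\sigma(y_v-x_v).\]
Let $X$ be the set of $v$ such that $w$ does not lose to $a_v$, and $Y$ the set of $v$ such that $c$ does not beat $b_v$. For $v\in X\cap Y$ both gains are positive, so $y_v>y_u$ for every neighbor $u$. Thus $X\cap Y$ is independent, and $|X|+|Y|<\nu+r$. The score of $c$ is at least $5\nu+2-|Y|$. That of $w$ is at most $4\nu+2-r+|X|$, which is smaller. Every other score is at most $4\nu+1$. So $c$ wins.

In the reverse direction, let $I$ be an independent set of size $r$. Reverse all swaps. Exchange the two chains of $U_v$ with probability $x_v$ and those of $L_v$ with probability $y_v$, where $(x_v,y_v)=(\frac18,\frac14)$ for $v\in I$ and $(x_v,y_v)=(\frac78,0)$ otherwise. Then $w$ gains at least $\sigma/8$ on every $a_v$, every $b_v$, and every marked dummy. Also, every $a_v$, and every $b_v$ with $v\in I$, gains at least $\sigma/8$ on $c$. No $K\le\sigma/10$ votes can overturn these contests. The score of $w$ is then at least $5\nu+2-r$, and that of $c$ is at most $(6\nu+2)-\nu-r$. So $c$ does not win.
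\end{proof}

For maximin and Schulze, Theorem~\ref{thm:alg} will rule out such large gaps. The next two theorems match its ratios.

\begin{theorem}\label{thm:maximin}
For maximin and every $\varepsilon>0$, it is \NP-hard to tell $\OPT\le k$ from $\OPT>(\frac85-\varepsilon)k$ in random elections with masks of depth $21$ and $k\ge n^{0.9}$.
\end{theorem}

\begin{proof}
Satisfiability is \NP-hard when clauses have at most three literals and each variable occurs at most three times~\cite{Tovey}. After removing pure literals and negating variables, each variable occurs once negatively and once or twice positively. Fix a large integer $j$. Form a graph $H$ by joining a variable to a clause with a path of $j$ edges for each occurrence.

For a variable $v$ and $i\in\{1,2\}$, let $\Gamma_i(v)$ consist of its neighbors on the negative path and on the $i$th positive path. If there is only one positive path, use it twice. For other vertices, let both sets contain all neighbors. Call an orientation \emph{good} if every $v$ has an in-neighbor in each $\Gamma_i(v)$.

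A satisfying assignment gives a good orientation: direct the paths of true literals toward their clauses, and the other paths toward their variables. Conversely, in a good orientation every clause has an incoming edge, and the whole path of that edge must point toward the clause. No variable sends out both its negative path and a positive path. So a good orientation exists exactly when the formula is satisfiable.

The candidates are $c$, a \emph{triangle} $v^1,v^2,v^3$ for each vertex $v$, and the set of \emph{attackers} $Y=\{1,2\}\times\{1,2,3\}^3$. For $w$ in a triangle, let $w^-$ be its cyclic predecessor. Number the at most three neighbors of each vertex. If $w$ is in the triangle of $v$, and $d=u^s$ where $u$ is the $r$th neighbor of $v$, call $d$ \emph{adjacent} to $w$ and put
\[Y(d,w)=\{(i,s_1,s_2,s_3)\in Y:\ u\in\Gamma_i(v),\ s_r=s\}.\]
This set has at most $18$ members. The mask contains $y\up c$ with weight $30$ for each $y\in Y$. For each triangle candidate $w$, it also contains
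\begin{itemize}
\item $w\up c$ with weight $18$, and $w\up w^-$ with weight $2$;
\item the two-chain entry $(d\succ Y(d,w))\succ(c\succ w)$ with weight $30$, for each $d$ adjacent to $w$;
\item $w\up d$ with weight $30$, for each remaining candidate $d$.
\end{itemize}

In the forward direction, take a good orientation. Let $k$ be the least multiple of $3j$ with $k':=(1-2/j)k\ge(15+1/j)\sigma$. For $1\le i\le j$, deleting the $i$th edge of every path leaves a forest; order its vertices topologically. Form three votes from this order, with $c$ first, the attackers last, and the triangles in between in their three cyclic rotations. Use these $3j$ votes equally often. Then $q(w^-,w)=k/3$, and $q(d,w)\ge k'$ whenever an edge points from the triangle of $d$ to that of $w$.

Fix an extension, and let $\theta\le30\sigma-k+\eta$ be the worst defeat of $c$. No attacker can gain on a triangle candidate, so each attacker has a defeat of at least $k-\eta>\theta$. Now let $w$ be in the triangle of $v$. If a triangle candidate attains $\theta$, then
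\[D(w^-,w)\ge k/3-2\sigma-\eta>18\sigma-k+\eta\ge\theta.\]
Suppose instead that an attacker $y=(i,s_1,s_2,s_3)$ attains $\theta$. The triangle of an in-neighbor in $\Gamma_i(v)$ contains a candidate $d$ with $y\in Y(d,w)$. Only the two-chain entries for $(d,w)$ let $w$ gain on $d$; let $\gamma$ be their contribution. In these entries $w\succ d$ forces $c\succ y$, so $z(y,c)\le30\sigma-\gamma$. Therefore
\[D(d,w)\ge k'-\gamma-\eta>30\sigma-\gamma-k+\eta\ge\theta.\]
Thus $c$ wins.

In the reverse direction, let the formula be unsatisfiable, and take $K\le(24-1/j)\sigma$ votes. Every vote reverses at least one arc of a cycle, so the triangle of each $v$ has a member $v^*$ with $q((v^*)^-,v^*)\le K/3$. Orient each edge $uv$ from $u$ to $v$ if $q(u^*,v^*)>0$, breaking ties arbitrarily. This orientation is not good. Hence there are $v$ and $i$ with $q(u^*,v^*)\le0$ for all $u\in\Gamma_i(v)$.

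Put $w=v^*$ and $y=(i,s_1,s_2,s_3)$, where $s_r$ is the index of the starred candidate of the $r$th neighbor of $v$, if that neighbor exists. Reverse all swaps $y\up c$ and all swaps that raise $w$. Exchange the chains in the entries for $(d,w)$ whenever $y\notin Y(d,w)$. Then $D(y,c)\ge30\sigma-K-\eta>6\sigma$. On the other hand,
\[D(c,w)\le K-18\sigma+\eta<6\sigma,\qquad D(w^-,w)\le K/3-2\sigma+\eta<6\sigma.\]
If $y\in Y(d,w)$, then $d=u^*$ for some $u\in\Gamma_i(v)$, so $D(d,w)\le\eta$. Every other $d$ has $D(d,w)\le K-30\sigma+\eta$. So $w$ has a smaller worst defeat than $c$. Finally, the ratio $(24-1/j)\sigma/k$ approaches $24/15=8/5$ as $j$ grows.
\end{proof}

\begin{theorem}\label{thm:schulze}
For Schulze and every $\varepsilon>0$, it is \coNP-hard to tell $\OPT\le k$ from $\OPT>(2-\varepsilon)k$ in random elections with masks whose depth depends only on $\varepsilon$, and $k\ge n^{0.9}$.
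\end{theorem}

\begin{proof}
Fix a large integer $j$. We use bounded degree Label Cover~\cite{Raz,Feige}. An instance is a graph with a nonempty set $R_e$ of allowed label pairs for each edge $e$; the degrees and the number of labels are bounded in terms of $j$. It is \NP-hard to tell whether some labeling satisfies all edges or every labeling satisfies less than a $1/j^2$ fraction. In the second case, if each vertex is given a list of at most $j$ labels, some edge has no allowed pair in its two lists. Otherwise a random choice from the lists would satisfy too many edges.

We build a digraph whose vertices are the candidates. Start with $c$ and a path $s_0\to\dots\to s_j$, the \emph{spine}. For each edge $e=uv$ with $R_e=\{(\alpha_i,\beta_i):1\le i\le r\}$, take junctions $e_0=c,e_1,\dots,e_r=s_0$. Join $e_{i-1}$ to $e_i$ by two new paths of three arcs, and color their middle arcs $(u,\alpha_i)$ and $(v,\beta_i)$. Finally, add arcs from $s_j$ to all candidates other than $c$ and those of the spine. Every directed cycle contains the whole spine.

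For each ordered pair $(a,b)$ that is not an arc, the mask contains $b\up a$, with weight $1$ if $a=c$ and weight $2$ otherwise. For each vertex $u$, it also contains one entry on the ends of the arcs colored $(u,\cdot)$. In this entry $\lambda$ puts all tails above all heads, and $B$ puts a tail above a head exactly when their colors differ. A linear extension of $B$ \emph{selects} $\alpha$ if some head of color $(u,\alpha)$ lies above some tail of that color. Selecting two labels would create a cycle in the order, so at most one is selected. For any one label, all of its heads can be put above all of its tails.

In the forward direction, suppose every labeling satisfies less than a $1/j^2$ fraction. Let $k$ be the least multiple of $j$ that is at least $(\frac12+\frac2j)\sigma$. For each arc of the spine, let $k/j$ manipulators vote a topological order of the digraph without that arc, with $c$ first.

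Fix an extension. Every $a$ has $D(a,c)\le(\frac12-\frac2j)\sigma+\eta$. List at $u$ the labels that the corresponding plan selects with probability greater than $1/j$. An uncolored arc has margin at least $(1-\frac2j)k-\eta$. An arc with an unlisted color has margin at least $k-\sigma/j-\eta$. Both bounds are at least $\sigma/2-\eta$. Along an edge with no allowed pair in its lists, such arcs lead from $c$ to $s_0$, and from there to everyone. So $c$ wins.

In the reverse direction, take a labeling that satisfies all edges, and delete the arcs whose colors it uses. Let $W$ be the set of candidates no longer reachable from $c$; it contains $s_0$. In the entry of each vertex, put the heads of its deleted arcs above their tails. Reverse the swaps $b\up a$ with $b\in W$ and $a\notin W$. Each pair lies in at most one vertex entry, and $c$ lies in none. Hence $z(b,a)\ge\sigma$ for all $b\in W$ and $a\notin W$. Against any $K\le(1-1/j)\sigma$ manipulators, every member of $W$ beats every nonmember, and $c$ loses. The ratio $(1-1/j)\sigma/k$ approaches $2$ as $j$ grows.
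\end{proof}

\section{Polynomial Time Algorithms for the SM Problem}\label{sec:alg}

We first show that the gap in Theorem~\ref{thm:poll} has the right order. The additional vote in the proof follows the idea of Schulze's proof that one vote can resolve a tie~\cite{Schulze}.

\begin{theorem}\label{thm:additive}
For the Schulze rule and any profile with at most $h$ incomplete votes, a strong manipulation of size at most $\OPT+2h+1$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Fix any extension. With complete votes, a manipulation of a given size that makes $c$ a co-winner can be found in polynomial time whenever one exists~\cite{GKNW}. Add a smallest one; its size is at most $\OPT$.

In the resulting election, put $\rho(x)=\str(x,c)$ and $\rho(c)=\infty$. For $x\ne c$, let $\ell(x)$ be the least length of a path from $c$ to $x$ of strength at least $\rho(x)$. Order the candidates by decreasing $\rho$, and then by increasing $\ell$. Add $j=2h+1$ copies of this vote. Below, $D$ denotes margins before this addition.

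The predecessor $v$ of $x$ on a path defining $\ell(x)$ has $D(v,x)\ge\rho(x)$, and hence $\rho(v)\ge\rho(x)$. If equality holds in the latter, then $\ell(v)<\ell(x)$. So $v$ precedes $x$ in the new vote. Following predecessors back to $c$ gives a path whose new strength is at least $\rho(x)+j$.

Every path from $x$ to $c$ has an arc $(a,b)$ with $\rho(a)\le\rho(x)<\rho(b)$. Since $\rho(a)\ge\min\{D(a,b),\rho(b)\}$, we have $D(a,b)\le\rho(x)$. The new vote prefers $b$ to $a$, so the new strength of the path is at most $\rho(x)-j$. Changing the extension changes each margin by at most $2h<j$. Thus $c$ wins in every extension.
\end{proof}

In a random election, all true margins are at most $4\sqrt{n\ln m}$ with probability $1-o(1)$. The next theorem therefore applies with this value of $\beta$, however the comparisons are hidden. Assigning to each rival one candidate who defeats it is a standard device for maximin with complete votes~\cite{XZPCR,ZLR}.

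\begin{theorem}\label{thm:alg}
Suppose that $\mathcal P$ has an extension in which all margins are at most $\beta$. In polynomial time, without knowing that extension, one can find a strong manipulation of size at most $2\,\OPT+\beta+1$ for Schulze, and at most $\frac85\OPT+2\beta+3$ for maximin.
\end{theorem}

\begin{proof}
Let $M(w,d)\ge-\beta$ be the largest margin of $w$ over $d$ in an extension of $\mathcal P$. Placing $w$ as high as possible in every vote attains $M(w,d)$ for all $d$ at once, so these numbers are easy to compute. Put $T=\max_{w\ne c}M(w,c)$.

Let $q$ be the margins of an optimal manipulation, of size $k$, and fix $w\ne c$. In the extension that raises $w$, we have $D(w,c)\ge M(w,c)-k$. Under either rule, $c$ can win only if some candidate has a margin over $w$ that is at least $D(w,c)$. So there is $d(w)\ne w$ with
\begin{equation}\label{eq:blocker}
q(d(w),w)-M(w,d(w))\ge M(w,c)-k.
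\end{equation}
In particular, $T\le2k+\beta$. Any $\max\{T,0\}+1$ votes with $c$ first make $c$ beat every rival in every extension. This proves the claim for Schulze.

For maximin, we try $K=1,2,\dots$ in turn. For $w\ne c$ and $d\ne w$, the \emph{allowance} of the arc $d\to w$ is the largest integer $a(d,w)$ with
\[K-2a(d,w)-M(w,d)>T-K.\]
Keep the arcs out of $c$ with nonnegative allowance, and the other arcs with allowance at least $K/8$. Call a cycle \emph{good} if its allowances sum to at least $K$. Accept $K$ if every source component other than $\{c\}$ contains a good cycle, where a source component is a strongly connected component with no entering arc.

This test takes polynomial time. Cycles with at most seven arcs can be enumerated. Every longer cycle is good, and one can be found by trying each path of seven arcs and searching for a return path that avoids its interior.

On acceptance, choose a good cycle in each of these components. Grow a forest from the cycles and from $c$, so that every rival has exactly one chosen entering arc. For each chosen cycle, assign every manipulator to one of its arcs without exceeding the allowances. Each manipulator puts $c$ first and respects all chosen arcs except those assigned to her. In every extension, each rival then has a defeat greater than $T-K$, while $c$ has none. So these votes form a strong manipulation.

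It remains to show that we accept the integer $K=\frac85k+e$ with $2\beta+2\le e<2\beta+3$. For this $K$,
\[2a(d,w)\ge2K-T-M(w,d)-2\ge\tfrac65k+e+\beta-M(w,d).\]
If $M(w,c)\le\frac65k$, the arc $c\to w$ is kept. Otherwise, with $d=d(w)$, inequality~\eqref{eq:blocker} gives $M(w,d)<q(d,w)-k/5$. Hence
\[2a(d,w)\ge\tfrac75k+e+\beta-q(d,w)\ge K/4,\]
and the arc $d\to w$ is kept.

A source component other than $\{c\}$ therefore contains only candidates of the second kind, and is closed under $w\mapsto d(w)$. So it contains a cycle of $r\ge2$ arcs $d(w)\to w$. Every vote reverses one of these arcs, so their $q$-values sum to at most $(r-2)k$. Twice the total allowance of the cycle is thus at least
\[r\big(\tfrac25k+e+\beta\big)+2k.\]
For $r\ge3$ this is at least $2K$. For $r=2$, one of the arcs has $q(d,w)\le0$, so $-\beta\le M(w,d)<-k/5$. Then $\beta>k/5$, and the bound is again at least $2K$. The cycle is good, as required.
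\end{proof}

For comparison, scoring rules admit no such barrier. The following bound combines the worst-case score differences used in~\cite{DMN15} with linear programming, in the spirit of~\cite{XCP}.

\begin{proposition}\label{prop:scoring}
For every scoring rule and every partial profile, a strong manipulation of size at most $\OPT+m^2$ can be found in polynomial time.
\end{proposition}

\begin{proof}
The largest lead $\Delta(a)$ of a rival $a$ over $c$ in an extension is computable in polynomial time~\cite{XC11}. We may assume that the manipulators rank $c$ first. Minimize a real $k\ge1$ over nonnegative matrices $(X_{a,i})_{a\ne c,\,2\le i\le m}$ with all row and column sums equal to $k$, subject to $\sum_iX_{a,i}(\alpha_1-\alpha_i)\ge\Delta(a)+1$ for each $a$. The optimum is at most $\OPT$, and rotating the rivals shows that $\OPT\le m(n+1)$. Write $X$ as a nonnegative combination of at most $m^2$ permutation matrices, and round the coefficients up. Rounding cannot reduce the lead of $c$ over any rival.
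\end{proof}

\section{Conclusion}\label{sec:con}

Strong manipulation can be hard without any special structure in the voters' preferences. For the Schulze rule, three suitably chosen polls turn a polynomial time problem into a \Sig-hard one on almost all elections. Under masks, the barrier has a different size for different rules: negligible for scoring rules, a factor $8/5$ for maximin, a factor $2$ for Schulze, and nearly $\sqrt n$ for Copeland and STV.

We have not tried to optimize the constant in Theorem~\ref{thm:poll}, and the optimal ratio for Schulze under polls lies between $1.01$ and $2$. We do not know whether polls can produce the large gap of Theorem~\ref{thm:stv}. It also remains open whether a standard rule is hard to manipulate strongly when the hiding scheme, as well as the votes, is drawn from a natural distribution.

\end{document}
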